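\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\setm}{\setminus}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Zmi}[1]{\zeta_0^{\setm #1}}
\newcommand{\er}[2]{\phi^{\setm #1}_{#2}}

\title{Loop corrections on factor graphs with short loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mooij and Kappen proved that every fixed point of Belief Propagation gives a
fixed point of their Loop Correcting (LC) algorithm, provided that the initial
cavity distributions factorize and the factor graph has no loops of four nodes.
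We find the exact range of this correspondence, with the minimal Cluster
Variation Method (CVM) in the role of Belief Propagation. Call a factor graph
locally acyclic if the factors around each variable have a junction tree. On
such graphs, and for factorized cavities, the solutions of the LC consistency
constraints are in bijection with the stationary points of the minimal CVM. If
either hypothesis fails, then for almost all factors no state of the algorithm
reproduces the CVM factor beliefs. Moreover, on every factor graph that is not
locally acyclic, the LC equations with factorized cavities have no positive
solution at all for almost all weak interactions. We also prove the converse of
the original theorem, and show by an example that the geometric averaging in
the algorithm can create additional fixed points.
\end{abstract}

\section{Introduction}

Belief Propagation (BP) computes approximate marginals of a graphical model,
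and its errors are caused by the loops of the factor graph. The Cluster
Variation Method (CVM) reduces these errors by treating clusters of variables
exactly \citep{Kikuchi51,Yedidia05}. Loop correction methods
\citep{MontanariRizzo05,MooijKappen06} take another route. They estimate, for
each variable, the distribution of its neighbours in the absence of that
variable, and then adjust these \emph{cavity distributions} until they satisfy
certain consistency constraints.

The two approaches meet when the initial cavity distributions factorize.
\citet[Theorem 2.1]{MooijKappen06} proved that, in this case, BP fixed points
can be mapped to fixed points of their Loop Correcting (LC) algorithm with the
same beliefs, if the factor graph has no loops of four nodes. This hypothesis
forbids any two factors to share two variables. For general factor graphs they
conjectured, on numerical evidence, that the LC algorithm computes the
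\emph{minimal} CVM approximation, whose outer clusters are the maximal factors.
The journal version \citep{MooijKappen07} withdraws the conjecture because a
counterexample had been found, while reporting that the two methods usually
agree. \citet{Ravanbakhsh12} later mapped CVM fixed points to fixed points of a
generalized loop correction method, for factors of at most two variables. To
our knowledge, it has remained open on which factor graphs the agreement holds,
and whether the correspondence can be reversed.

In this article we show that the decisive property is \emph{local acyclicity}:
for each variable, the factors containing it have a junction tree. This allows
overlaps of any size and arbitrarily many loops of four nodes. On locally
acyclic factor graphs with factorized cavities, the solutions of the
consistency constraints correspond one-to-one to the stationary points of the
minimal CVM (Theorem~\ref{th:main}). Neither hypothesis can be weakened: if one
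of them fails, the correspondence fails for almost all factors
(Theorem~\ref{th:nec}). These results hold for all finite domains and all
interaction strengths.

The failure outside the locally acyclic class is more severe than a difference
between two approximations. For almost all weak interactions, the LC equations
then have no positive solution (Theorem~\ref{th:weak}). This already happens
for three factors on four variables.

The LC algorithm solves a geometric average of the consistency constraints, so
it might have fixed points that violate the constraints themselves. We rule
this out for weak interactions on locally acyclic graphs, and for arbitrary
interactions on a class that includes all graphs without loops of four nodes
(Theorem~\ref{th:conv}). The latter result gives the converse of the theorem of
Mooij and Kappen.

Section~\ref{sec:theory} contains the theorems and compares them with earlier
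work. Section~\ref{sec:examples} treats random factor graphs and exhibits a
fixed point created by the averaging. Section~\ref{sec:discussion} discusses
what remains open.

\section{Theory}\label{sec:theory}

We first recall the two approximations, mostly in the notation of
\citet{MooijKappen06}.

\subsection{Graphical models and factor graphs}

Let $x_i$, for $i\in\C{V}=\{1,\dots,N\}$, take values in a finite set $\C{X}_i$
with at least two elements. Let $\C{F}$ be a set of nonempty subsets of $\C{V}$
that covers $\C{V}$. The model is
\[
P(x)\propto\Psi(x):=\prod_{I\in\C{F}}\psi_I(x_I),
\]
where $\propto$ always means equality up to a positive constant. We call both
$I$ and $\psi_I$ a factor, and write $\Psi_{\C{I}}$ for the product of the
factors in $\C{I}\subseteq\C{F}$. Put $N_i=\{I\in\C{F}:i\in I\}$,
$\Delta i=\bigcup N_i$ and $\partial i=\Delta i\setm i$. A \emph{face} is a
nonempty subset of a factor.

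Except in Theorem~\ref{th:main}(a), all factors, error factors and beliefs are
strictly positive. We put $\theta_I=\log\psi_I$, and ``almost all'' refers to
Lebesgue measure on the entries of $\theta=(\theta_I)_{I\in\C{F}}$.

Let $E_i$ be the uniform average over $x_i$, and let $\ip{f}{g}$ be the uniform
average of $fg$. The operators
$\Pi_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i$, for $A\subseteq\C{V}$, are
mutually orthogonal projections that sum to the identity. We denote the range
of $\Pi_A$ by $H_A$ and put $H=\bigoplus_{A\text{ face}}H_A$. A positive
function $f$ \emph{factorizes over} a family of sets $\C{A}$ if it is a product
of functions of $x_I$ with $I\in\C{A}$. Equivalently, $\Pi_A\log f=0$ whenever
$A$ lies in no member of $\C{A}$. We write $\osc_i f$ for the largest change in
$f$ caused by changing $x_i$ alone. Summing a positive function $f$ over other
variables does not increase $\osc_i\log f$.

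A \emph{junction tree} of $\C{A}$ is a tree with node set $\C{A}$ in which the
sets containing any given variable form a subtree. We use three standard facts;
for the first two see \citet[Chapters 2 and 3]{WainwrightJordan08}.
\begin{itemize}
\item[(F1)] Fix a positive function $\zeta$. For each positive distribution $p$
there is exactly one distribution $Q$ such that $Q/\zeta$ factorizes over
$\C{A}$ and $Q$ has the same marginals as $p$ on all members of $\C{A}$. By the
inverse function theorem, $Q$ is a real analytic function of these marginals.
\item[(F2)] If $\C{T}$ is a junction tree of $\C{A}$ and the positive
distributions $(b_I)_{I\in\C{A}}$ agree on intersections, then
$\prod_I b_I/\prod_{IJ\in\C{T}}b_{I\cap J}$ is a distribution with marginals
$b_I$. The second product runs over the edges of $\C{T}$.
\item[(F3)] Join two variables if they lie in a common member of $\C{A}$. Then
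$\C{A}$ has a junction tree if and only if this \emph{primal graph} is chordal
and each of its cliques lies in a member of $\C{A}$ \citep{Beeri83}.
\end{itemize}
We also use that a real analytic function on a connected open set either
vanishes identically or has a zero set of measure zero.

\subsection{The Loop Correcting equations}

The input of the LC algorithm consists of positive initial cavity
approximations $\Zmi{i}(x_{\partial i})$. Its state consists of \emph{error
factors} $\er{i}{I}(x_{I\setm i})$ for $I\in N_i$. These define the beliefs
\begin{equation}\label{eq:Q}
Q_i(x_{\Delta i})\propto\Psi_{N_i}\,\Zmi{i}\prod_{I\in N_i}\er{i}{I}
\end{equation}
and, for $Y\in N_i$, their marginals in the absence of $\psi_Y$,
\begin{equation}\label{eq:R}
R_{i,Y}(x_Y):=\sum_{x_{\Delta i\setm Y}}\Psi_{N_i\setm Y}\,\Zmi{i}
\prod_{I\in N_i}\er{i}{I}.
\end{equation}
Thus $Q_i(x_Y)\propto\psi_YR_{i,Y}$. The \emph{consistency constraints} of
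\citet{MooijKappen06} are
\begin{equation}\label{eq:C}
\sum_{x_i}R_{i,Y}\propto\sum_{x_i}R_{j,Y}
\qquad\text{for all $Y\in\C{F}$ and $i,j\in Y$.}
\end{equation}
The algorithm updates $\er{i}{Y}$ so as to enforce their geometric average,
\begin{equation}\label{eq:LC}
\sum_{x_i}R_{i,Y}\propto
\Bigl(\prod_{j\in Y\setm i}\sum_{x_i}R_{j,Y}\Bigr)^{1/(|Y|-1)}
\qquad\text{for $|Y|\ge2$ and $i\in Y$.}
\end{equation}
An \emph{LC fixed point} is a simultaneous solution of the equations
\eqref{eq:LC}.\footnote{Our convention that error factors are positive matters
here. If all factors have at least three variables, then error factors
concentrated on any one configuration solve \eqref{eq:LC}, whatever $\psi$ is.
The updates preserve positivity.} For positive factors the equations involve
only $Q=(Q_i)_{i\in\C{V}}$, and we identify states with the same beliefs.

\begin{defi}
The beliefs \eqref{eq:Q} are \emph{coherent} if $Q_i(x_Y)=Q_j(x_Y)$ for all
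$Y\in\C{F}$ and $i,j\in Y$. The common marginals are then called their
\emph{factor beliefs}.
\end{defi}

Coherence implies \eqref{eq:C}, which in turn implies \eqref{eq:LC}.

We say that \emph{the cavities factorize} if each $\Zmi{i}$ factorizes over
$\{I\setm i:I\in N_i\}$. In that case we absorb $\Zmi{i}$ into the error
factors and assume $\Zmi{i}=1$. A positive distribution $Q_i$ then has the form
\eqref{eq:Q} if and only if
\begin{equation}\label{eq:adm}
\text{$Q_i$ factorizes over $N_i$, and $Q_i/\Psi$ does not depend on $x_i$.}
\end{equation}
Indeed, given \eqref{eq:adm}, one obtains error factors by fixing the value of
$x_i$ in a factorization of $Q_i/\Psi_{N_i}$.

\subsection{The minimal CVM approximation}

The \emph{clusters} $C$ are the nonempty intersections of one or more maximal
factors. Their counting numbers are defined by
$\sum_{C'\supseteq C}\kappa_{C'}=1$. Every face lies in a smallest cluster, so
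\begin{equation}\label{eq:count}
\sum_{C\supseteq A}\kappa_C=1\qquad\text{for every face $A$.}
\end{equation}
Let $\C{L}$ be the set of families $b=(b_I)_{I\in\C{F}}$ of positive
distributions that agree on intersections. A \emph{CVM solution} is a
stationary point on $\C{L}$ of the Kikuchi free energy
\[
\sum_C\kappa_C\sum_{x_C}b_C\log b_C-\sum_I\sum_{x_I}b_I\log\psi_I .
\]

For $b\in\C{L}$ and a face $A\subseteq I$, the function
$\Pi_A(|\C{X}_I|b_I)$ does not depend on the choice of $I$. If $v\in H$ is the
sum of these functions over all faces, then $b$ is the family of marginals of
the signed measure $(1+v)/|\C{X}_{\C{V}}|$. This identifies $\C{L}$ with an
open convex subset of $H$, the uniform beliefs being the origin. Put
$K(b)=\prod_Cb_C^{\kappa_C}$. The derivative of the free energy in a direction
$v\in H$ is $\ip{v}{\log K(b)-\log\Psi}$, and $\log K(b)-\log\Psi$ lies in $H$
up to a constant. We thus recover the familiar reparameterization property
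\citep{Wainwright03,Yedidia05}:
\begin{equation}\label{eq:rep}
\text{$b\in\C{L}$ is a CVM solution}\iff K(b)\propto\Psi .
\end{equation}

\subsection{Locally acyclic factor graphs}

\begin{defi}
A factor graph is \emph{locally acyclic} if $N_i$ has a junction tree for every
$i\in\C{V}$.
\end{defi}

If there are no loops of four nodes, then distinct members of $N_i$ meet only
in $i$, and every tree on $N_i$ is a junction tree. In general, the obstruction
to local acyclicity is the following.

\begin{defi}
A \emph{wheel} consists of a nonempty set of variables $T$ (the hub) and a
disjoint set $U=\{u_1,\dots,u_n\}$ of $n\ge3$ variables (the rim), with $|T|=1$
or $n=3$, that have the following property. For $B\subseteq U$, the set
$T\cup B$ is a face if and only if $B\subseteq\{u_l,u_{l+1}\}$ for some $l$,
where $u_{n+1}=u_1$.
\end{defi}

The smallest example is $\C{F}=\{\{1,2,3\},\{1,3,4\},\{1,4,2\}\}$, with hub
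$\{1\}$. The next lemma adapts to factor graphs the theory of wheel-free graphs
of \citet{Gavril96} and \citet{AbrishamiKnappe25}. The idea of gluing local
maximum weight spanning trees appears there, for the maximal cliques of a
graph.

\begin{lemm}\label{le:wheel}
A factor graph is locally acyclic if and only if it has no wheel. In that case
there is a graph $G$ on $\C{F}$, whose edges join intersecting factors, such
that the subgraph $\C{T}_i$ induced on $N_i$ is a junction tree of $N_i$ for
every $i$.
\end{lemm}

\begin{proof}
Given a wheel, take $i\in T$ and consider the primal graph of $N_i$. If
$n\ge4$, the rim is a chordless cycle in it. If $n=3$, then $T\cup U$ is a
clique that lies in no factor. By (F3), $N_i$ has no junction tree.

Conversely, suppose that $N_i$ has no junction tree. A chordless cycle of
length at least four in its primal graph avoids $i$, and is the rim of a wheel
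with hub $\{i\}$. If there is no such cycle, take a minimal clique $S$ that
lies in no member of $N_i$. Then $|S|\ge3$, and $i\notin S$ by minimality. Any
three-element set $U\subseteq S$ is the rim of a wheel with hub
$(S\setm U)\cup\{i\}$.

For the last claim, give each pair $IJ$ of intersecting factors the weight
$|I\cap J|$. A spanning tree on $N_i$ has at most $|N_i\cap N_j|-1$ edges
inside $N_i\cap N_j$. Its weight is therefore at most
$\sum_{j\in\Delta i}(|N_i\cap N_j|-1)$, with equality exactly for junction
trees. Perturb the weights slightly to make them distinct. The maximum weight
spanning tree $\C{T}_i$ on $N_i$ is then unique and is a junction tree. Let
$I,J\in N_i\cap N_j$ be distinct and not adjacent in $\C{T}_i$. The path between
them in $\C{T}_i$ lies in $N_j$ and consists of edges heavier than $IJ$, so
$IJ$ is not an edge of $\C{T}_j$ either. Hence $G=\bigcup_i\C{T}_i$ induces
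$\C{T}_i$ on $N_i$.
\end{proof}

\subsection{The correspondence on locally acyclic factor graphs}

We write $L\sim I$ for adjacency in $G$. The junction graph form of generalized
BP \citep{AjiMcEliece01} has the fixed point equations and beliefs
\begin{equation}\label{eq:GBP}
m_{I\to J}(x_{I\cap J})\propto\sum_{x_{I\setm J}}\psi_I
\prod_{L\sim I,\,L\ne J}m_{L\to I},
\qquad b_I\propto\psi_I\prod_{L\sim I}m_{L\to I}.
\end{equation}
These make sense for non-negative factors and messages, as long as no belief
vanishes identically.

\begin{theo}\label{th:main}
Suppose that the factor graph is locally acyclic and the cavities factorize.
\begin{itemize}
\item[(a)] For non-negative factors, every solution of \eqref{eq:GBP} can be
mapped to non-negative error factors that solve \eqref{eq:C} and
\eqref{eq:LC} and satisfy $Q_i(x_Y)=b_Y$ for all $Y\in\C{F}$ and $i\in Y$.
\item[(b)] For positive factors, every solution of \eqref{eq:C} is coherent.
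Taking factor beliefs is a bijection from the solutions of \eqref{eq:C} onto
the CVM solutions, and both sets are nonempty.
\end{itemize}
\end{theo}

\begin{proof}
(a) Put
\[
\er{i}{I}:=\prod_{L\sim I,\ i\notin L}m_{L\to I},
\]
which is a function of $x_{I\setm i}$. To evaluate \eqref{eq:R}, root
$\C{T}_i$ at $Y$ and remove leaves one at a time. When a leaf $I$ with parent
$J$ is removed, the variables in $I\setm J$ occur in no other remaining node.
At that moment $I$ carries $\psi_I$, the messages from its former children,
and the messages in $\er{i}{I}$. These are all its incoming messages except the
one from $J$. By \eqref{eq:GBP}, summing over $x_{I\setm J}$ produces
$m_{I\to J}$. In the end we obtain
$R_{i,Y}\propto\prod_{L\sim Y}m_{L\to Y}$ for every $i\in Y$, which proves (a).

(b) Suppose that \eqref{eq:C} holds, and let $Y$ be a maximal factor. Normalize
the $R_{i,Y}$ to be distributions. The sum in \eqref{eq:R} splits over the
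branches of $\C{T}_i$ at $Y$. Hence $R_{i,Y}$ is a product of $\er{i}{Y}$ and
of functions of $x_{L\cap Y}$ with $L\ne Y$, so it factorizes over the proper
subsets of $Y$. By \eqref{eq:C}, for each $j\in Y$ all the $R_{i,Y}$ have the
same marginal on $Y\setm j$. By (F1) they are equal. This gives coherence on
the maximal factors, and hence on all factors.

Next, give weight $1$ to each factor and weight $-1$ to the set $I\cap J$ for
each edge $IJ$ of $G$. The factors that contain a face $A$ induce a subtree of
$\C{T}_i$ for any $i\in A$, so the sets containing $A$ have total weight one.
By downward induction, \eqref{eq:count} determines the weight of every face.
Therefore
\begin{equation}\label{eq:K}
K(b)=\frac{\prod_{I\in\C{F}}b_I}{\prod_{IJ\in G}b_{I\cap J}} .
\end{equation}
The terms of \eqref{eq:K} that involve $x_i$ form the product
\[
K_i(b):=\frac{\prod_{I\in N_i}b_I}{\prod_{IJ\in\C{T}_i}b_{I\cap J}} .
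\]
By (F1) and (F2), this is the only distribution that factorizes over $N_i$ and
has the marginals $b_I$, $I\in N_i$.

If $b$ is a CVM solution, then $Q_i:=K_i(b)$ satisfies \eqref{eq:adm} by
\eqref{eq:rep}. These beliefs are coherent, so they solve \eqref{eq:C}.
Conversely, let $Q$ be coherent with factor beliefs $b$. Two intersecting
factors lie in a common $N_i$, so $b\in\C{L}$, and $Q_i=K_i(b)$. By
\eqref{eq:adm}, $K(b)/\Psi$ depends on none of the variables. Thus $b$ is a CVM
solution, and we have the claimed bijection.

For existence, let $IJ$ be an edge of $G$ and let $i\in I\cap J$. Let
$w_i(I\to J)$ be the sum of $\osc_i\theta_L$ over the nodes $L$ of $\C{T}_i$
that lie on the side of $I$ when this edge is cut. The families of log-messages
with mean zero that satisfy all the bounds
$\osc_i\log m_{I\to J}\le w_i(I\to J)$ form a nonempty compact convex set. The
parallel update \eqref{eq:GBP} preserves this set, because
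\[
w_i(I\to J)=\osc_i\theta_I+\sum_{L\sim I,\ L\ne J,\ i\in L}w_i(L\to I).
\]
Brouwer's theorem gives a positive solution of \eqref{eq:GBP}, and (a) turns it
into a positive solution of \eqref{eq:C}.
\end{proof}

\subsection{Existence of fixed points for weak interactions}

When two factors in $N_i$ share a second variable, the error factors
parameterize $Q_i$ redundantly. The system \eqref{eq:LC} then has more
equations than the beliefs have parameters. Theorem~\ref{th:main} shows that
it is nevertheless solvable on locally acyclic factor graphs. We now show that
no other factor graph has this property.

\begin{theo}\label{th:weak}
For every $D$ there is an $\epsilon>0$ with the following property. Suppose
that the cavities factorize and $|\C{X}_{\Delta i}|\le D$ for all $i$, and let
$\C{B}$ be the box $\{\|\theta\|_\infty<\epsilon\}$.
\begin{itemize}
\item[(a)] For $\theta\in\C{B}$ there is at most one LC fixed point. If the
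factor graph is locally acyclic, there is exactly one; it is coherent and its
factor beliefs are the unique CVM solution.
\item[(b)] If the factor graph is not locally acyclic, then there is no LC
fixed point for any $\theta\in\C{B}$ outside a relatively closed set of measure
zero.
\end{itemize}
\end{theo}

\begin{proof}[Proof of (a)]
We first show that fixed points are close to uniform. Fix a factor $Y$ with
$k=|Y|\ge2$. For $j\in Y$ write
\begin{equation}\label{eq:pf}
R_{j,Y}=p_j(x_j\mid x_{Y\setm j})\,e^{f_j(x_{Y\setm j})},
\end{equation}
where $p_j$ is a conditional distribution. Then \eqref{eq:LC} says that, for
each $i\in Y$, the function $f_i$ differs by a constant from
\begin{equation}\label{eq:Phi}
\Phi(f)_i:=\frac1{k-1}\sum_{j\in Y\setm i}\log\sum_{x_i}p_je^{f_j}.
\end{equation}
The variable $x_j$ enters $R_{j,Y}$ only through $\Psi_{N_j\setm Y}$, and
$|N_j|\le2^{|\Delta j|}\le D$. Hence
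$|\log(|\C{X}_j|p_j)|\le\eta:=2D\epsilon$. For $m\in Y$ let
$\omega=\max_j\osc_mf_j$. Since $\osc_mf_m=0$, a fixed point satisfies
$\omega\le2\eta+\frac{k-2}{k-1}\omega$, that is, $\omega\le2\eta(k-1)$. So all
marginals $Q_i(x_Y)$ tend to uniform as $\epsilon\to0$; for $|Y|=1$ this is
immediate. By (F1), the same holds for $Q_i$ itself. The convergence is uniform
over all factor graphs with the given $D$, since there are only finitely many
possibilities for $N_i$ and its domains, up to relabelling.

Now write $Q_i\propto\Psi_{N_i}\exp\sum_Ah_{i,A}$ with $h_{i,A}\in H_A$, where
$A$ runs over the nonempty sets with $i\notin A$ for which $A\cup\{i\}$ is a
face. This parameterization is one-to-one. We use the norm
$\|h\|=\max_{i,A}\|h_{i,A}\|_\infty$. Let $\Gamma_{i,Y}(\theta,h)$ be the
logarithm of the left-hand side of \eqref{eq:LC} divided by the right-hand
side. For each pair $(i,A)$ choose one factor $Y\supseteq A\cup\{i\}$ and put
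$F_{i,A}=\Pi_A\Gamma_{i,Y}$. The map $F$ is analytic, vanishes at every fixed
point, and satisfies
\[
F_{i,A}(0,h)=h_{i,A}-\frac1{|Y|-1}\sum_{j\in Y\setm(A\cup\{i\})}h_{j,A}
+O(\|h\|^2).
\]
The sum has at most $|Y|-2$ terms, so the Jacobian of $h\mapsto h-F(0,h)$ at
$h=0$ has norm at most $1-1/D$. Up to relabelling, each $F_{i,A}$ belongs to a
finite list of analytic maps determined by $D$. Hence there is a
$\delta=\delta(D)>0$ such that the Jacobian of $h\mapsto h-F(\theta,h)$ has
norm at most $1-1/(2D)$ whenever $\|\theta\|_\infty,\|h\|\le\delta$.

Choose $\epsilon\le\delta$, depending only on $D$, so small that for
$\theta\in\C{B}$ we have $\|F(\theta,0)\|<\delta/(2D)$ and every fixed point
has $\|h\|\le\delta$. Then $h\mapsto h-F(\theta,h)$ is a contraction of the
closed $\delta$-ball into its interior. So $F(\theta,\cdot)$ has a unique zero
$\hat h(\theta)$ in this ball, and $\hat h$ is analytic on $\C{B}$ by the
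implicit function theorem. Any LC fixed point equals $\hat h(\theta)$. The rest
of (a) follows from Theorem~\ref{th:main}.
\end{proof}

\begin{proof}[Proof of (b)]
A fixed point exists exactly when all the functions
$\Gamma_{i,Y}(\theta,\hat h(\theta))$ are constant in $x$. These are analytic
equations in $\theta$, so it suffices to show that they fail somewhere in
$\C{B}$. Suppose instead that a fixed point exists for every $\theta\in\C{B}$.
It is unique and analytic in $\theta$. We will place a chain of interactions
along the rim of a wheel, and compute one Taylor coefficient of the correlation
between its ends in two ways.

\smallskip\noindent\emph{Step 1: the factors.}
By Lemma~\ref{le:wheel} there is a wheel $(T,U)$. Fix $i\in T$ and choose
factors $Y_l\supseteq T\cup\{u_l,u_{l+1}\}$ for $1\le l\le n$. Then
$Y_l\cap U=\{u_l,u_{l+1}\}$, so these factors are distinct. For each variable
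$v$, let $s_v(x_v)$ take the values $\pm\sqrt{|\C{X}_v|/2}$ at two chosen
states and vanish elsewhere. Thus $E_vs_v=0$ and $E_vs_v^2=1$. To \emph{flip}
$v$ is to exchange the two chosen states, and a function is \emph{odd} in $v$
if this changes its sign. Put $s_A=\prod_{v\in A}s_v$ and
\[
A_l=\{u_l,u_{l+1}\}\quad(l\le n-2),\qquad
A_{n-1}=T\cup\{u_{n-1},u_n\},\qquad A_n=T\cup\{u_n\}.
\]
For small $t_1,\dots,t_n$ take
\[
\psi_{Y_l}=1+t_ls_{A_l}\quad(l\ne n-1),\qquad
\psi_{Y_{n-1}}=\frac{1+t_{n-1}s_{A_{n-1}}}{1+t_ns_{A_n}},
\]
and let all other factors equal one. Then
$\Psi=\prod_{l<n}(1+t_ls_{A_l})$. The parameter $t_n$ does not change the
model, but it does enter \eqref{eq:LC}.

Let $Q$ be the fixed point, as a function of $t$. For
$\sigma\subseteq\{1,\dots,n\}$ put $t^\sigma=\prod_{l\in\sigma}t_l$, and let
$[t^\sigma]f$ be the corresponding Taylor coefficient of $f$. We write $\equiv$
for equality of power series modulo $t_1^2,\dots,t_n^2$. With
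$B=T\cup\{u_1,u_n\}$, define for $m\in\{i,u_1\}$
\[
\gamma_m=[t_1\cdots t_n]\sum_{x_{\Delta m}}Q_m\,s_{u_1},\qquad
w_m=[t_1\cdots t_{n-1}]\sum_{x_{\Delta m}}Q_m\,s_B .
\]

\smallskip\noindent\emph{Step 2: three rules for the coefficients.}
Let $A_\sigma$ be the symmetric difference of the sets $A_l$, $l\in\sigma$. The
map $\sigma\mapsto A_\sigma\cap U$ is a bijection onto the subsets of $U$.
Further, $A_\sigma$ contains $T$ if it contains $u_n$, and is disjoint from $T$
otherwise.

Flipping $v$, and at the same time negating all $t_l$ with $v\in A_l$, leaves
every factor unchanged. By uniqueness it leaves $Q$ unchanged. So the
coefficients of $t^\sigma$ in $\log Q_m$ and in the marginals of $Q_m$ are odd
in every $v\in A_\sigma$. For nonempty $\sigma$ and any variable $m$, we have
the following rules.
\begin{itemize}
\item[(i)] $[t^\sigma]Q_m(x_Y)=0$ unless $A_\sigma\subseteq Y$, and
$[t^\sigma]\log Q_m=0$ unless $A_\sigma\cup\{m\}$ is a face. Indeed, the second
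coefficient is a sum of functions of $x_I$ with $I\in N_m$, and
antisymmetrizing over the flips in $A_\sigma$ removes every term with
$A_\sigma\not\subseteq I$. The first claim follows in the same way.
\item[(ii)] $[t^\sigma]\log Q_m=0$ if $m\in A_\sigma$ and $|\sigma|\ge2$.
Indeed, $[t^\sigma]\log\Psi=0$, so by \eqref{eq:adm} this coefficient does not
depend on $x_m$. It is also odd in $m$.
\item[(iii)] $[t_l]\log Q_m=s_{A_l}$ if $l<n$ and $A_l\cup\{m\}$ is a face, and
$[t_n]\log Q_m=0$. Indeed, if only $t_l$ is nonzero and $l<n$, take
$Q_m\propto1+t_ls_{A_l}$ when $A_l\cup\{m\}$ is a face, and take $Q_m$ uniform
otherwise. If only $t_n$ is nonzero, take all $Q_m$ uniform. These beliefs
satisfy \eqref{eq:adm} and are coherent, so they are the fixed point.
\end{itemize}

\smallskip\noindent\emph{Step 3: $w_i=1$ and $w_{u_1}=0$.}
Here we may set $t_n=0$ and consider only nonempty
$\sigma\subseteq\{1,\dots,n-1\}$. For these, $|A_\sigma\cap U|$ is even and
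nonzero, and $A_{\{1,\dots,n-1\}}=B$.

If $A_\sigma\cup\{i\}$ is a face, then $\sigma$ is a singleton or equals
$\{1,\dots,n-1\}$. For $n=3$ there are no other choices of $\sigma$, and for
$T=\{i\}$ the set $A_\sigma\cap U$ must be an edge of the rim. Rules (i)--(iii)
now give
\[
|\C{X}_{\Delta i}|\,Q_i\equiv\prod_{l<n}(1+t_ls_{A_l}).
\]
Each variable of $T\cup U$ lies in exactly two of the sets
$A_1,\dots,A_{n-1},B$. Hence $w_i=\prod_{v\in T\cup U}E_vs_v^2=1$.

Suppose next that $n-1\in\sigma$ and that $A_\sigma\cup\{u_1\}$ is a face. This
face contains $T\cup\{u_1,u_n\}$, so it contains no further rim variable. By
parity, $A_\sigma=B$. Rules (i) and (ii) therefore show that
$[t^\sigma]\log Q_{u_1}=0$ whenever $n-1\in\sigma$. Exponentiating, the same
holds for $Q_{u_1}$, and so $w_{u_1}=0$.

\smallskip\noindent\emph{Step 4: $w_i=w_{u_1}$.}
Let $Y$ be $Y_1$ or $Y_n$; both contain $i$ and $u_1$. Put $\alpha=\{1\}$ or
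$\alpha=\{n\}$, respectively, and let $\beta=\{1,\dots,n\}\setm\alpha$. Then
$\psi_Y=1+t^\alpha s$ with $s=s_{A_\alpha}$. The nonempty sets $\sigma$ with
$A_\sigma\subseteq Y$ are $\alpha$, $\beta$ and $\alpha\cup\beta$. By (i), for
$m\in Y$,
\[
|\C{X}_Y|\,Q_m(x_Y)\equiv1+t^\alpha a+t^\beta y_m+t^\alpha t^\beta z_m
\]
with functions $a,y_m,z_m$ of mean zero. By (iii), $a$ does not depend on $m$.
Let $r_m=|\C{X}_Y|Q_m(x_Y)/\psi_Y$. For $j,m\in Y$ we have
\[
\log E_mr_j\equiv t^\alpha E_m(a-s)+t^\beta E_my_j
+t^\alpha t^\beta\bigl(E_m(z_j-sy_j)-E_m(a-s)\,E_my_j\bigr).
\]
Equation \eqref{eq:LC} says that
$\log E_mr_m-|Y|^{-1}\sum_{j\in Y}\log E_mr_j$ is constant in $x$. Put
$\tilde y_m=y_m-|Y|^{-1}\sum_jy_j$, and define $\tilde z_m$ likewise. The
coefficient of $t^\beta$ shows that $E_m\tilde y_m$ is constant, hence zero.
The coefficient of $t^\alpha t^\beta$ then shows that
$E_m(\tilde z_m-s\tilde y_m)$ is constant.

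Suppose that functions $g_m$, $m\in Y$, sum to zero and that each $E_mg_m$ is
constant. Then $\ip{g_m}{s_v}=0$ for all $m,v\in Y$. For $m\ne v$ this holds
because $s_v=E_ms_v$ has mean zero, and for $m=v$ it follows by summing over
$m$. Applying this to the two families just found, we get
\begin{equation}\label{eq:orth}
\ip{\tilde y_m}{s_v}=0,\qquad
\ip{\tilde z_m}{s_{u_1}}=\ip{\tilde y_m}{s\,s_{u_1}}\qquad(m,v\in Y).
\end{equation}

For $Y=Y_1$ we have $s\,s_{u_1}=s_{u_1}^2s_{u_2}$. When $t_1=0$, no factor
depends on $x_{u_1}$, so by uniqueness $Q$ is invariant under all permutations
of $\C{X}_{u_1}$. Thus $y_m$ does not depend on $x_{u_1}$, and \eqref{eq:orth}
gives $\ip{\tilde z_m}{s_{u_1}}=\ip{\tilde y_m}{s_{u_2}}=0$. Comparing $m=i$
with $m=u_1$, we find $\gamma_i=\gamma_{u_1}$.

For $Y=Y_n$ we have $s\,s_{u_1}=s_B$, and \eqref{eq:orth} gives
$\gamma_i-\gamma_{u_1}=w_i-w_{u_1}$. Hence $w_i=w_{u_1}$, which contradicts
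Step 3.
\end{proof}

\subsection{Necessity of the two hypotheses}

We return to interactions of arbitrary strength. The next theorem concerns all
states of the algorithm, whether or not they are fixed points. It is therefore
independent of the update schedule, the damping and the averaging rule.

\begin{theo}\label{th:nec}
Fix a factor graph and positive initial cavity approximations. Suppose that
the factor graph is not locally acyclic, or that the cavities do not factorize.
Then, for almost all factors, there are no error factors and no CVM solution
$b$ such that $Q_i(x_Y)=b_Y$ for all $Y\in\C{F}$ and $i\in Y$.

If the cavities factorize and the factor graph is not locally acyclic, then for
almost all factors no choice of error factors even gives coherent beliefs.
\end{theo}

\begin{proof}
Let $\C{L}^*$ be the set of $b\in\C{L}$ such that, for each $i$, the $b_I$ with
$I\in N_i$ are marginals of a positive distribution of $x_{\Delta i}$. This set
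is convex. It is also open in $H$, because marginalization maps the normalized
signed measures on $\C{X}_{\Delta i}$ affinely onto the normalized families on
$N_i$ that agree on intersections. For $b\in\C{L}^*$, let $Q_i^b$ be the
distribution given by (F1) for $\zeta=\Zmi{i}$ and $\C{A}=N_i$. Choose an
element $i(A)$ of each face $A$, and define the analytic map
\[
\Theta:\C{L}^*\to H,\qquad
\Theta(b)=\sum_{A\text{ face}}\Pi_A\log Q^b_{i(A)} .
\]

Suppose that some error factors give coherent beliefs, with factor beliefs $b$.
Then $b\in\C{L}^*$ and $Q_i=Q_i^b$. Since $Q_i/\Psi$ does not depend on $x_i$,
\begin{equation}\label{eq:match}
\Pi_A\log Q_i^b=\Pi_A\log\Psi\qquad\text{whenever $i\in A$.}
\end{equation}
In particular, $\Theta(b)$ is the projection of $\log\Psi$ on $H$. This
projection is a surjective linear function of $\theta$, so preimages of null
sets under it are null. Also, $\Theta$ maps null sets to null sets. It thus
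suffices to show that $b$ satisfies an analytic equation that does not involve
$\psi$ and does not hold throughout $\C{L}^*$.

Assume first that the cavities factorize and the graph is not locally acyclic.
By \eqref{eq:match}, $\Pi_A\log Q_i^b=\Pi_A\log Q_j^b$ for all faces $A$ and
all $i,j\in A$. Suppose that this holds throughout $\C{L}^*$. Then, whenever
the projection of $\log\Psi$ equals $\Theta(b)$, the distributions $Q_i^b$
satisfy \eqref{eq:adm}. They are coherent, so they form an LC fixed point. Now
$\Theta(0)=0$, and the Jacobian of $\Theta$ at $0$ is the identity, because a
density proportional to $e^g$ with $g$ of mean zero equals $1+g+O(\|g\|^2)$.
So the image of $\Theta$ contains a neighbourhood of $0$, and LC fixed points
exist for all small $\theta$. This contradicts Theorem~\ref{th:weak}(b).

Assume now that some $\Zmi{i}$ does not factorize over
$\C{A}=\{I\setm i:I\in N_i\}$, and that $b$ is a CVM solution. By
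\eqref{eq:rep}, the ratio $Q_i^b/K(b)$ does not depend on $x_i$. Suppose that
this holds throughout $\C{L}^*$. For each $a\in\C{X}_i$ choose a positive
product distribution $\pi^a$ of $x_{\partial i}$. Let $b$ consist of the
marginals of the distribution proportional to $\pi^{x_i}(x_{\partial i})$ on
$\C{X}_{\C{V}}$. Applying \eqref{eq:count} to the faces $\{i,j\}$ gives
\[
\prod_{C\ni i}b_C^{\kappa_C}\propto\pi^{x_i}(x_{\partial i}).
\]
On the other hand, $Q_i^b(a,\cdot)=q(\pi^a)/|\C{X}_i|$, where $q(\pi)$ is the
distribution given by (F1) for $\Zmi{i}$, $\C{A}$ and $\pi$. Hence
$q(\pi^a)/\pi^a$ does not depend on $a$. Since the $\pi^a$ are arbitrary,
$q(\pi)/\pi$ is the same function $g$ for all positive product distributions
$\pi$. Then $\sum\pi g=1$ for all such $\pi$, and letting $\pi$ tend to a point
mass gives $g=1$. So $q(\pi)$ is uniform for uniform $\pi$. This means that
$\Zmi{i}$ factorizes over $\C{A}$, a contradiction.
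\end{proof}

\subsection{A special case: separated overlaps}

Theorem~\ref{th:main} describes all solutions of \eqref{eq:C}. We now give a
condition under which the averaged system \eqref{eq:LC} has no further
solutions, however strong the interactions are. An \emph{overlap} of a factor
$Y$ is a set $Y\cap I$ with at least two elements, where $I\ne Y$ is a factor.

\begin{theo}\label{th:conv}
Suppose that the cavities factorize and that any two overlaps of the same
factor are equal or disjoint. Then the factor graph is locally acyclic, every
LC fixed point is coherent, and the LC fixed points are in bijection with the
CVM solutions. In particular, if there are no loops of four nodes, every LC
fixed point has the factor beliefs of a BP fixed point.
\end{theo}

\begin{proof}
In a wheel, with the factors $Y_l$ chosen as above, $Y_1\cap Y_2$ and
$Y_1\cap Y_n$ are distinct overlaps of $Y_1$ that both contain $T$. So there is
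no wheel, and by Theorem~\ref{th:main} it remains to prove coherence. Fix an LC
fixed point and a factor $Y$ with $k=|Y|\ge2$. We use the notation
\eqref{eq:pf} and \eqref{eq:Phi}, keeping the $p_j$ fixed.

\smallskip\noindent\emph{Step 1: an invariance principle.}
Add constants $a_i$ with $\sum_ia_i=0$ to the $f_i$. This changes
$\Phi(f)_i-f_i$ by $-ka_i/(k-1)$, so we may assume $\Phi(f)=f+c$ with a single
constant $c$. We claim that $f$ lies in every nonempty affine space $\C{S}$
that is preserved by $\Phi$ and by adding a common constant to all components.

The argument is the usual one from nonlinear Perron--Frobenius theory. The
Jacobian of $\Phi$ is a stochastic matrix. Its entry in row $(i,x_{Y\setm i})$
and column $(j,x'_{Y\setm j})$ is positive exactly when $j\ne i$ and $x,x'$
agree on $Y\setm\{i,j\}$. It is irreducible, because the coordinate $x_i$ can
be set freely each time the index $i$ is left. Take $g^0\in\C{S}$ and define
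$g^{r+1}=\frac12(g^r+\Phi(g^r)-c)\in\C{S}$. Then $g^{r+1}-f=P_r(g^r-f)$, where
$P_r$ is the mean of the identity and the average Jacobian on the segment from
$f$ to $g^r$. As $P_r$ is stochastic, the $g^r$ are bounded, and so the
positive entries of the $P_r$ are bounded away from zero. These matrices have a
common irreducible pattern with positive diagonal. Products of some fixed
length therefore have all entries bounded away from zero, and $g^r-f$ converges
to a constant. This proves the claim.

\smallskip\noindent\emph{Step 2: splitting off a block.}
Partition $Y$ into \emph{blocks}, namely its overlaps and the remaining
singletons. If $i$ lies in the block $S$, then every other factor in $N_i$
meets $Y$ inside $S$. By \eqref{eq:R},
\begin{equation}\label{eq:block}
\text{$R_{i,Y}/\er{i}{Y}$ depends only on $x_S$,}
\end{equation}
and hence so does $p_i$. Fix a block $S$. Let $\C{S}$ consist of all $g$ whose
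components have the form $g_j=g_j'(x_{S\setm j})+g_j''(x_{(Y\setm S)\setm j})$,
with $g_j''$ the same for all $j\in S$. For $g\in\C{S}$, each $p_je^{g_j}$ is a
function of $x_S$ times a function of $x_{Y\setm S}$, and the second function
is the same for all $j\in S$. It follows from \eqref{eq:Phi} that
$\Phi(g)\in\C{S}$. By Step 1, $f\in\C{S}$. Together with \eqref{eq:block}, this
gives
\begin{equation}\label{eq:split}
\er{i}{Y}=\rho_{Y,S}(x_{Y\setm S})\,\chi_{i,Y}(x_{S\setm i})\qquad(i\in S),
\end{equation}
where $\rho_{Y,S}$ does not depend on $i$.

\smallskip\noindent\emph{Step 3: the conditionals are compatible.}
Let $S$ be an overlap of $Y$, and let $I_1=Y,I_2,\dots,I_d$ be the factors that
contain $S$. By hypothesis, any two of them intersect exactly in $S$, and $S$
is a block of each. For $i\in S$, every other factor in $N_i$ meets each $I_r$
only in $i$, so these other factors contribute a function $\mu_i(x_i)$ to
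\eqref{eq:R}. Applying \eqref{eq:split} to every $I_r$, we see that $R_{i,Y}$
equals
\[
\pi_S(x_S):=\prod_{j\in S}\mu_j(x_j)\,\prod_{r=2}^d\,
\sum_{x_{I_r\setm S}}\psi_{I_r}\rho_{I_r,S}
\]
times a function that does not depend on $x_i$. For a singleton block
$S=\{i\}$, put $\pi_S=p_i$. Then all the $p_i$, $i\in Y$, are conditionals of
the one function $\pi=\prod_S\pi_S$. The functions $g_i=\log\sum_{x_i}\pi$
satisfy $\Phi(g)=g$. By Step 1, applied to the line $g+\mathbb{R}$, the
difference $f-g$ is constant. Thus $R_{i,Y}\propto\pi$ for all $i\in Y$, which
is coherence.

Finally, without loops of four nodes there are no overlaps, and \eqref{eq:K}
becomes $\prod_Ib_I\prod_ib_i^{1-|N_i|}$. The CVM solutions are then the
interior stationary points of the Bethe free energy, which are the beliefs of
BP fixed points \citep{Yedidia05}.
\end{proof}

\subsection{Differences with earlier work}

Theorem~\ref{th:main}(a) contains Theorem 2.1 of \citet{MooijKappen06},
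including the case of factors with zeroes, and our choice of error factors
extends theirs. Indeed, suppose that there are no loops of four nodes, and let
$\mu_{L\to i}$ be the messages of a BP fixed point. For an edge $IJ$ of $G$
with $I\cap J=\{i\}$, let $m_{I\to J}$ be the product of $\mu_{L\to i}$ over
the nodes $L$ of $\C{T}_i$ on the side of $I$. These messages solve
\eqref{eq:GBP} and give the BP beliefs.

Once there is a loop of four nodes, the passage from BP to the CVM is
unavoidable. If $I\ne J$ share the variables $u$ and $v$, take
$\psi_I=1+ts_us_v$ with small $t\neq0$ and let all other factors equal one.
Uniform messages are a BP fixed point. Its beliefs $b_I$ and $b_J$ disagree on
$\{u,v\}$, so they cannot both be marginals of $Q_u$.

The theorem of \citet{Ravanbakhsh12} concerns cavities formed by the blocks of
a partition of the variables. It assumes pairwise factors and maps fixed points
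in one direction. For the single variable cavities considered here, it reduces
to the pairwise case of the theorem of Mooij and Kappen. Also for pairwise
models, \citet{RosenZvi05} showed that the Bethe approximation on a
neighbourhood, at a stationary point, has the true conditional distribution of
the central variable. Our use of \eqref{eq:adm} for $K_i(b)$ is the higher
order form of that observation. We know of no earlier counterparts of the
converse in Theorem~\ref{th:main}(b) or of
Theorems~\ref{th:weak}--\ref{th:conv}.

\section{Examples}\label{sec:examples}

\subsection{Random factor graphs}

Random factor graphs give a measure of how much larger the locally acyclic
class is. Fix $k\ge3$, and draw $M$ subsets of $k$ variables independently and
uniformly.

\begin{prop}
The probability that no two draws share two variables is at most
$\exp\bigl(-\binom k2\binom M2/\binom N2\bigr)$. If
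$\lambda:=k(k-1)(k-2)M/(N(N-2))<1$, then the probability that there is a wheel
is at most $N\lambda^3/(6(1-\lambda))$.
\end{prop}

\begin{proof}
If no two of the first $r$ draws share two variables, they cover $r\binom k2$
pairs. A random pair within the next draw is uniformly distributed, so that
draw avoids all covered pairs with probability at most
$1-r\binom k2/\binom N2$. Multiplying these bounds gives the first claim.

A wheel yields a variable $i$, a cycle $u_1,\dots,u_n$ of other variables, and
$n$ distinct draws that contain the triples $\{i,u_l,u_{l+1}\}$. There are at
most $N(N-1)^nM^n/(2n)$ choices for these data. A draw contains a given triple
with probability $k(k-1)(k-2)/(N(N-1)(N-2))$. The union bound gives
$\sum_{n\ge3}N\lambda^n/(2n)$, which implies the second claim.
\end{proof}

So the hypothesis of Mooij and Kappen fails with high probability once
$M/N\to\infty$, whereas local acyclicity holds with high probability for all
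$M=o(N^{5/3})$. For the values $N=M=50$ and $k=3$ used in their experiments,
and before conditioning on connectedness, the first bound is below $0.05$ and
the probability of local acyclicity exceeds $0.98$. This is in line with the
agreement between LC and the minimal CVM that they observed.

\subsection{A fixed point created by averaging}\label{sec:spurious}

The hypothesis of Theorem~\ref{th:conv} cannot be replaced by local acyclicity.

\begin{prop}
There is a locally acyclic model on five binary variables, with $\Zmi{i}=1$,
that has an LC fixed point which is not coherent.
\end{prop}

\begin{proof}
Take $\pm1$-valued variables $x,y,z_1,z_2,z_3$. For $p=1,2,3$, put the factor
$e^{Jxz_p}$ on $Y_p=\{x,y,z_p\}$ and the factor $e^{3xz_p}$ on $\{x,z_p\}$. The
path $Y_1,Y_2,Y_3$, with each pair attached to its $Y_p$, induces a junction
tree on the factors around each variable.

Write $a\star b=\tanh^{-1}(\tanh a\tanh b)$. This is the coupling obtained by
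summing out a variable between the couplings $a$ and $b$. It has the sign of
$ab$, and $|a\star b|\le\min(|a|,|b|)$. We choose $d,g,h$ such that
\begin{equation}\label{eq:ex}
d\star3-1=\tfrac12(h\star3),\qquad g=3-\tfrac12(d\star1),\qquad
h=\tfrac12(d-3\star1).
\end{equation}
The last two equations define $g$ and $h$ in terms of $d$. At $d=0$, the left
side of the first equation is $-1$ and the right side exceeds $-1/4$. At
$d=3/2$, the left side exceeds $2/5$, because $\frac32\star3>1.4$, and the
right side is below $3/8$. So there is a solution with $0<d<3/2$. As $d<2$, we
can choose $J$ with $d=-2((3+J)\star1)$.

The beliefs
\[
Q_x\propto\prod_pe^{(3+J)xz_p-yz_p},\qquad
Q_y\propto\prod_pe^{(g+J)xz_p},\qquad
Q_{z_p}\propto e^{(3+J)xz_p+hxy}
\]
satisfy \eqref{eq:adm}. For $Y=Y_p$ and $z=z_p$ they give
\[
R_{x,Y}\propto e^{dxy+3xz-yz},\qquad R_{y,Y}\propto e^{gxz},\qquad
R_{z,Y}\propto e^{hxy+3xz}.
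\]
Summing out $x$, $y$ and $z$ in turn, the equations \eqref{eq:LC} for $Y$
become the three equations \eqref{eq:ex}. For the pair factors, both sides of
\eqref{eq:LC} are constant, by symmetry under a global change of sign. So $Q$
is a fixed point. But $Q_x(x,y,z_p)$ depends on $y$ and $Q_y(x,y,z_p)$ does
not.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

We have determined when the Loop Correcting method extends the minimal CVM
approximation. By Theorems~\ref{th:main} and~\ref{th:nec}, it reproduces the
CVM factor beliefs for all positive factors if the factor graph is locally
acyclic and the cavities factorize, and for almost no factors otherwise. Local
acyclicity can be tested with one maximum weight spanning tree computation per
variable. \citet{MooijKappen06} also asked for a free energy underlying their
algorithm. In the locally acyclic, factorized case, the Kikuchi free energy
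plays this role for the consistency constraints. Under the hypothesis of
Theorem~\ref{th:conv}, it does so for the algorithm itself.

Theorem~\ref{th:weak} has a practical consequence. On a factor graph with a
wheel, the beliefs may well return to the same values after each full sweep of
updates. For factorized cavities and almost all weak interactions, however, the
individual updates cannot all leave them unchanged. A convergence test that
compares successive sweeps therefore does not certify that \eqref{eq:LC} has
been solved.

Two questions remain open. First, we have not studied the convergence of the
iteration. Second, for strong interactions we have not classified the
incoherent fixed points outside the setting of Theorem~\ref{th:conv}. The
example of Section~\ref{sec:spurious} relies on a symmetry, and we do not know
whether such fixed points can occur, with factorized cavities, for a set of
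factors of positive measure. If they cannot, then Theorem~\ref{th:nec} would
extend the almost everywhere non-existence in Theorem~\ref{th:weak}(b) to
interactions of any strength.

\end{document}
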